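# SHARP THRESHOLDS FOR THE RADIUS OF CONVERGENCE OF DECOMPOSITION METHODS WITH MANY QUADRATURE NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, George and Erappa gave a radius of convergence for a family of iterative methods that average the derivative by a $p$-node quadrature rule. Their radius does not grow with $p$. We determine when the true worst-case radius does, for the undamped methods with positive weights. We assume that the derivative, normalized at the solution, is $L$-Lipschitz and stays within $q<1$ of the identity. For Gauss and composite midpoint rules in Banach spaces, the radius is infinite if $q\le 1/3$, has exact order $p/L$ if $1/3<q<(\sqrt{17}-1)/8$, and is $O(1/L)$ uniformly in $p$ if $q>(\sqrt{17}-1)/8$. In the middle range no $p$-node rule achieves a larger order. In the last range a single smooth map in dimension four makes the two-step method cycle for every rule. For the two-step method in Hilbert spaces, the second threshold is $1/\sqrt5$.

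*Key words and phrases*: decomposition techniques, radius of convergence, quadrature, lower bounds.

## 1. Introduction

Let $X,Y$ be real Banach spaces and let $F:X\to Y$ be Fréchet differentiable. We are concerned with approximating a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A *rule* is a measure $\mu=\sum_{i=1}^p w_i\delta_{\theta_i}$ with $\theta_i\in[0,1]$, $w_i>0$ and $\sum w_i=1$. Given a rule and an integer $k\ge1$, put $u_0=x_n$ and

$$u_{j+1}=u_j-A_j^{-1}F(u_j),\qquad A_j=\sum_{i=1}^p w_iF'\big(u_0+\theta_i(u_j-u_0)\big)\quad(0\le j<k),\qquad x_{n+1}=u_k. \tag{1.2}$$

Three cases are of particular interest.

- $k=1$ is Newton's method.
- $k=2$ is the third order method (1.4) of Argyros, George and Erappa [2]. With exact integration and $X=\mathbb R$ it becomes the Newton–secant method [9].
- $k=3$ is method (1.3) of [2], that is, their family with $\alpha=\beta=\gamma=1$.

These methods come from the decomposition technique of Noor et al. [6]. They are analysed in [2] under Lipschitz conditions with constants $L_0,L$ and a bound $M$ on the normalized derivative; see also [1]. The radius obtained in [2] depends on the rule only through $\sum w_i\theta_i$, and it never exceeds $2/(2L_0+L)$. That analysis therefore shows no return on the cost of additional nodes.

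Under the hypotheses of [2] alone, no rule can give a radius above $1/L_0$, since $F'(x_0)$ may be singular at that distance. We exclude this obstruction. For $0<q<1$ and $L>0$, let $\mathcal F(q,L)$ consist of the maps $F$ with a zero $x^*$ such that $F'(x^*)$ is invertible and, for all $x,y\in X$,

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\qquad \|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le q. \tag{1.3}$$

Such maps satisfy the hypotheses of [2] with $L_0=L$ and $M=1+q$. As an illustration, take

$$F(x)=x+q^2L^{-1}\big(1-\cos(Lx/q)\big),\qquad F'(x)=1+q\sin(Lx/q).$$

The radius from [2] is at most $2/(3L)$ for every rule. Yet over a long step, a fine rule averages out the oscillation of $F'$. We ask how much of this effect survives in the worst case.

Let $R_k(\mu,q)$ be the supremum of all $r$ such that (1.2) converges to $x^*$ whenever $F\in\mathcal F(q,L)$ and $L\|x_0-x^*\|<r$, for all $X,Y,L$. Let $R_k^H(\mu,q)\ge R_k(\mu,q)$ be the same quantity with $X$ restricted to Hilbert spaces. Set

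$$q_B=\frac{\sqrt{17}-1}{8}=0.3903\ldots,\qquad q_H=\frac1{\sqrt5}=0.4472\ldots$$

For $k\ge2$ and the Gauss or composite midpoint rules, we prove that $R_k$ is of order $p$ when $1/3<q<q_B$. It still tends to infinity with $p$ when $q=q_B$, and it stays bounded when $q>q_B$. The same holds for $R_2^H$ with $q_H$ in place of $q_B$. For Newton's method the radius is finite as soon as $q>1/3$.

Optimal radii for Newton's method were found by Traub and Woźniakowski [10] and, under majorant conditions, by Ferreira [4]. Tight worst-case bounds for univariate second order methods appear in [8]. A convergence ball for the Newton–secant method, under a Lipschitz condition on $F''$, is given in [11].

The constant $1/3$ is familiar from Rall's analysis of Stirling's method [7] and from Newton's method for absolute value equations [3]. Part (i) of Theorem 2.1 is a variant of those arguments and is included for completeness. Example 3.2 uses the classical device of a function that misleads a quadrature rule at its nodes. We know of no earlier result giving the thresholds $q_B,q_H$ or the growth of the radius with $p$.

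Section 2 proves convergence. Section 3 constructs the examples that show sharpness.

## 2. Convergence analysis

We first fix some parameters. The accuracy of a rule is measured by its Wasserstein distance from Lebesgue measure,

$$W=W(\mu)=\int_0^1|\mu([0,t])-t|\,dt .$$

For a Lipschitz function $g$ on $[0,1]$, integration by parts gives

$$\Big\|\int g\,d\mu-\int_0^1 g(t)\,dt\Big\|\le W\operatorname{Lip}(g). \tag{2.1}$$

For vector-valued $g$, apply a norming functional first. The constant $W$ in (2.1) is best possible. The composite midpoint rule has $W=1/(4p)$. The Gauss rule is positive and exact in degree $2p-1$, so it has $W=O(1/p)$ by Jackson's theorem.

Define

$$(q_*,\rho)=\Big(q_B,\ \frac{4q^2}{1-q}\Big)\ \text{ for general }X,\qquad (q_*,\rho)=\Big(q_H,\ \frac{4q^2}{1-q^2}\Big)\ \text{ for Hilbert }X.$$

In both cases $\rho<1$ for $q<q_*$, and $\rho=1$ for $q=q_*$. For $q\le q_H$ we have

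$$\frac q{1-q}<0.81,\qquad \frac{1+q}{1-q}<2.62,\qquad \frac{1+q}{(1-q)^2}<4.8. \tag{2.2}$$

**THEOREM 2.1.** *Let $F\in\mathcal F(q,L)$ and let $\mu$ be a rule. Then method (1.2) is well defined. It converges to $x^*$, with order at least $k+1$, in each of the following cases:*

(i) *$k\ge1$, and either $q\le1/3$ or $L\|x_0-x^*\|\le1/3$;*

(ii) *$k\ge2$, $q<q_*$ and $L\|x_0-x^*\|\le\dfrac{1-\rho}{30\,W}$;*

(iii) *$k\ge2$, $q=q_*$ and $L\|x_0-x^*\|\le\dfrac1{64\sqrt W}$.*

*Proof.* Replacing $F$ by $F'(x^*)^{-1}F$ does not change the method. After a translation we may assume that $x^*=0$ and $F=I-N$, where

$$N(0)=0,\qquad \|N'(u)\|\le\min\{q,L\|u\|\}.$$

Then $A_j=I-Q_j$, where $Q_j$ is an average of values of $N'$. Hence $A_j$ is invertible, and

$$\|A_j^{-1}\|\le\frac1{1-q},\qquad (1-q)\|u\|\le\|F(u)\|\le(1+q)\|u\|. \tag{2.3}$$

Each substep can be written as

$$A_ju_{j+1}=N(u_j)-Q_ju_j. \tag{2.4}$$

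Thus $\|u_{j+1}\|\le K\max\{\|u_0\|,\|u_j\|\}\|u_j\|$ with $K=3L/(2(1-q))$. Once $K\|x_n\|\le1$, this gives $\|x_{n+1}\|\le K^k\|x_n\|^{k+1}$. So only convergence remains to be proved.

*Case* (i). On the ball $\|u\|\le\|x_0\|$ we have $\|N'(u)\|\le\min\{1/3,L\|u\|\}$. If $u_0$ and $u_j$ lie in this ball, (2.4) gives $\|u_{j+1}\|\le g(\|u_j\|)$, where

$$g(s)=\frac32\Big(\frac s3+\int_0^s\min\{1/3,Lt\}\,dt\Big).$$

The function $g$ is continuous and increasing, and $g(s)<s$ for $s>0$. Hence $\|x_{n+1}\|\le g(\|x_n\|)$ for all $n$, and $x_n\to0$.

*Estimates for cases* (ii) *and* (iii). Here we follow the residual rather than the error. Write

$$f=F(u_0),\qquad d_j=u_j-u_0,\qquad e=u_k-u_{k-1},\qquad r_j=A_jd_j-(F(u_j)-f).$$

Then $r_0=0$. For $j\ge1$, the vector $r_j$ is the quadrature error for $\theta\mapsto F'(u_0+\theta d_j)d_j$. By (1.2) and (2.1),

$$d_{j+1}=A_j^{-1}(r_j-f),\qquad \|r_j\|\le LW\|d_j\|^2. \tag{2.5}$$

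The vector $v=A_j^{-1}f$ satisfies $\|v-f\|\le q\|v\|$. In any Banach space this implies

$$\|v-f\|\le \frac{q\|f\|}{1-q}.$$

In a Hilbert space, completing the square gives

$$\Big\|v-\frac f{1-q^2}\Big\|\le\frac{q\|f\|}{1-q^2}.$$

In either case all the vectors $A_j^{-1}f$ lie in one ball of diameter $\rho\|f\|/(2q)$. Since $e=d_k-d_{k-1}$, it follows from (2.5) that

$$\|e\|\le\frac\rho{2q}\|f\|+\frac{\|r_{k-1}\|+\|r_{k-2}\|}{1-q}. \tag{2.6}$$

Moreover $F(u_{k-1})+A_{k-1}e=0$, so

$$F(u_k)=Q_{k-1}e-\int_0^1N'(u_{k-1}+te)e\,dt,\qquad \|F(u_k)\|\le2q\|e\|. \tag{2.7}$$

Now suppose that $\|f\|\le\|F(x_0)\|$, and let $\varepsilon$ satisfy $7.5\,LW\|x_0\|\le\varepsilon\le1/4$. We claim that

$$\|r_j\|\le\varepsilon\|f\|,\qquad \|d_{j+1}\|\le\frac{5\|f\|}{4(1-q)}\le3.3\|x_0\|\qquad(0\le j<k). \tag{2.8}$$

The first inequality holds for $j=0$. For each $j$ it implies the second, by (2.2), (2.3) and (2.5). The second in turn gives

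$$\|r_{j+1}\|\le LW\,\frac{25}{16}\,\frac{1+q}{(1-q)^2}\,\|x_0\|\,\|f\|\le\varepsilon\|f\|.$$

This proves (2.8) by induction.

*Case* (ii). Take $\varepsilon=(1-\rho)/4$. By (2.6)–(2.8) and (2.2),

$$\|F(u_k)\|\le\Big(\rho+\frac{4q\varepsilon}{1-q}\Big)\|f\|\le\frac{5+\rho}6\|f\|. \tag{2.9}$$

The assumption $\|f\|\le\|F(x_0)\|$ therefore persists, and $F(x_n)\to0$. By (2.3), $x_n\to0$.

*Case* (iii). Put $D=1/(8\sqrt W)$, so that $L\|x_0\|\le D/8$. If $D<1$, case (i) applies. Assume $D\ge1$ and take $\varepsilon=DW=1/(64D)$. By (2.8), both $L\|d_{k-1}\|$ and $L\|e\|$ are at most $D$.

Let $\ell$ be a functional of norm one with $\ell(F(u_k))=\|F(u_k)\|$. Set $\psi(t)=\max\{q-Dt,0\}$, so that $\int_0^1\psi=q^2/(2D)$. If $\ell(N'(u_{k-1})e)\le0$, the Lipschitz condition gives

$$\ell\big(N'(u_0+\theta d_{k-1})e\big)\le(q-\psi(1-\theta))\|e\|\qquad(0\le\theta\le1).$$

Otherwise it gives

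$$-\ell\big(N'(u_{k-1}+te)e\big)\le(q-\psi(t))\|e\|\qquad(0\le t\le1).$$

Insert the applicable bound in (2.7), using (2.1) for $\psi(1-\theta)$ in the first case. Together with (2.6) and (2.8), this yields

$$\|F(u_k)\|\le\Big(2q-\frac{q^2}{2D}+\varepsilon\Big)\Big(\frac1{2q}+4\varepsilon\Big)\|f\|\le\Big(1-\frac q{4D}+6\varepsilon\Big)\|f\|.$$

The last factor is a constant below $1$, because $q>3/8$. We conclude as in case (ii). ∎

Random nodes remove the restriction on $x_0$ in Hilbert spaces.

**THEOREM 2.2.** *Let $X$ be a Hilbert space, $k\ge2$, $q<q_H$ and $F\in\mathcal F(q,L)$. In each substep of (1.2), use weights $1/p$ and fresh independent nodes, uniformly distributed in $[0,1]$. If $p\ge17/(1-\rho)^2$, then $x_n\to x^*$ almost surely for every $x_0\in X$.*

*Proof.* Keep the notation of the preceding proof. The identity in (2.5) and the estimates (2.6), (2.7) hold for every choice of nodes. Write $\|\cdot\|_2$ for the root mean square norm conditional on $x_n$.

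Given the earlier nodes, $-r_j$ is the centered mean of $p$ independent, identically distributed vectors of norm at most $q\|d_j\|$. Hence

$$\|r_j\|_2\le\frac q{\sqrt p}\|d_j\|_2\le\frac{0.81}{\sqrt p}\big(\|f\|+\|r_{j-1}\|_2\big)\qquad(j\ge1).$$

By induction, $\|r_j\|_2\le\varepsilon\|f\|$ with $\varepsilon=(1-\rho)/4$. Thus (2.9) holds with $\|F(u_k)\|_2$ on the left. It follows that $\sum_n\mathbb E\|F(x_n)\|^2<\infty$, and so $F(x_n)\to0$ almost surely. ∎

**REMARK 2.3.** 1. Theorem 2.1 is a local result. By (2.3) and (2.8), all points used by the method lie within $6\|x_0-x^*\|$ of $x^*$. So $F$ need only be defined, and satisfy (1.3), on that ball.

2. For the composite midpoint rule, case (ii) gives the radius $2(1-\rho)p/(15L)$. Its ratio to the radius of [2] tends to infinity with $p$. We have not tried to optimize the factors $30$ and $64$.

## 3. Examples and lower bounds

In every example below, the method is well defined and has a periodic orbit away from $x^*$. Write $\ell_\infty^m$ for $\mathbb R^m$ with the maximum norm.

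**THEOREM 3.1.** *Let $q<1$.*

(i) *If $q>1/3$ and $k\ge1$, then every rule with $p$ nodes satisfies*
$$R_k(\mu,q)\le R_k^H(\mu,q)\le\frac{5(2p+3)}{q-1/3}.$$

(ii) *If $q>q_B$ and $k\ge2$, there are $C,W_0>0$, depending only on $q$ and $k$, such that $R_k(\mu,q)\le C$ for every rule with $W(\mu)\le W_0$.*

(iii) *Let $k=2$. Suppose that $q>q_B$ and $X=\ell_\infty^4$, or that $q>q_H$ and $X$ is the Euclidean plane. Then there are $L>0$, a $C^\infty$ map $F:X\to X$ in $\mathcal F(q,L)$, and two points that form a cycle of (1.2) for every rule.*

The first example proves (i).

**EXAMPLE 3.2.** Let $X=\mathbb R$, $\eta=q-1/3$ and $\Lambda=4(2p+3)/\eta$. Put

$$Z=\{\pm1\}\cup\{\pm(1-2\theta_i):1\le i\le p\}.$$

The points within $1/(3\Lambda)$ of $Z$ form a set of measure less than $\eta/6$. So we can choose $c$ with $|c|\le\eta/4<1/6$ and $\operatorname{dist}(c,Z)\ge1/(3\Lambda)$. For $1\le h\le1+q$ define

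$$g_h(t)=\min\big\{h,\ \tfrac23+\Lambda\operatorname{dist}(t,Z),\ 1+\Lambda|t-c|\big\}.$$

This function is $\Lambda$-Lipschitz and takes values in $[2/3,1+q]$. It equals $2/3$ on $Z$ and $1$ at $c$.

Let $J$ be either $[-1,c]$ or $[c,1]$. Then $\int_Jg_1\le7/6$. The function $1+q-g_{1+q}$ is bounded by a sum of $2p+3$ triangular functions, each of height at most $4/3$ and area less than $2/\Lambda$. Therefore

$$\int_Jg_{1+q}\ge(1+q)\Big(1-\frac\eta4\Big)-\frac{2(2p+3)}\Lambda\ge\frac43 .$$

By continuity there are $h_-,h_+$ with $\int_{-1}^cg_{h_-}=\int_c^1g_{h_+}=4/3$. Let $g=g_{h_-}$ to the left of $c$ and $g=g_{h_+}$ to the right, and set $F(x)=\int_c^xg$. Then $F\in\mathcal F(q,\Lambda)$ with $x^*=c$, and $F(\pm1)=\pm4/3$.

If $u_0,u_j\in\{\pm1\}$, every point at which $A_j$ samples $F'$ lies in $Z$. Hence $A_j=2/3$ and $u_{j+1}=-u_j$. The orbit of $x_0=1$ thus stays in $\{\pm1\}$. Since $\Lambda|x_0-c|\le7\Lambda/6$, part (i) follows.

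For (ii) and (iii) we need cycles that persist however accurate the rule is. We first prescribe a Lipschitz map along the segments visited by the method, and then smooth it.

Let $X$ be finite-dimensional and $k\ge2$. A *model of slope $q_0$* consists of a $q_0$-Lipschitz map $N_0:X\to X$ with $N_0(0)=0$, together with points $u_0^\pm,\dots,u_k^\pm$ and linear maps $T_0^\pm,\dots,T_{k-1}^\pm$ of norm at most $q_0$. We omit the sign in statements that apply to both signs, and write

$$d_j=u_j-u_0,\qquad e_j=u_{j+1}-u_j,\qquad H_j(u)=N_0(u_0)+T_j(u-u_0).$$

The following conditions are required.

(a) $u_k^\pm=u_0^\mp$, and $d_1,\dots,d_k$ are linearly independent.

(b) The sets $S^\pm=\bigcup_{1\le j<k}[u_0^\pm,u_j^\pm]$ and $\{0\}$ are pairwise disjoint.

(c) For $0\le j<k$, we have $H_j=N_0$ on $[u_0,u_j]$ and $H_j(u_{j+1})=u_{j+1}$.

**LEMMA 3.3.** *Let a model of slope $q_0$ be given, and let $q_0<q<1$.*

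(A) *There are $\Lambda,W_0>0$ such that, for each rule with $W\le W_0$, some $F\in\mathcal F(q,\Lambda)$ with $x^*=0$ has $\{u_0^+,u_0^-\}$ as a cycle of (1.2).*

(B) *If $k=2$ and $T_0e_1=T_1e_1$, then one $C^\infty$ map $F$, in some class $\mathcal F(q,\Lambda)$, has this cycle for every rule.*

*Proof.* We construct a smooth map $N$ that vanishes near $0$, has $\|N'\|\le q$ and $N'$ Lipschitz, and satisfies

$$N(u_j)=H_j(u_j),\qquad\sum_iw_iN'(u_0+\theta_id_j)e_j=T_je_j\qquad(0\le j<k). \tag{3.1}$$

This is enough. Indeed, for $F=I-N$, condition (c) and (3.1) give

$$A_je_j=e_j-\big(H_j(u_{j+1})-H_j(u_j)\big)=-F(u_j).$$

So the method started at $u_0$ produces $u_1,\dots,u_k$, and (a) closes the cycle.

*Smoothing.* Fix $q_1\in(q_0,q)$. Let $K_1,\dots,K_m$ be disjoint compact convex sets. Suppose that $N_0$ agrees on $K_i$ with an affine map $G_i$ whose linear part has norm at most $q_0$. We claim that some smooth map $N_1$, with $\|N_1'\|\le q_1$ and $N_1'$ Lipschitz, equals $G_i$ near $K_i$ for every $i$.

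We use the standard logarithmic cutoff. For any $\varepsilon,r>0$ there is a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$, and satisfies $|t\zeta'(t)|\le\varepsilon$. Choose $r$ so that the closed $r$-neighborhoods of the $K_i$ are disjoint, and put

$$\widetilde N=N_0+\sum_i\zeta\big(\operatorname{dist}(\cdot,K_i)\big)(G_i-N_0).$$

Since $\|G_i-N_0\|\le2q_0\operatorname{dist}(\cdot,K_i)$, this locally Lipschitz map has $\|\widetilde N'\|\le q_0(1+2\varepsilon)$ almost everywhere. Take $\varepsilon$ small, and convolve with an even smooth probability density of small support. Such a convolution preserves affine maps, and the claim follows.

*Proof of* (A). For each sign and each $1\le j<k$, choose a linear functional $\ell_j$ with $\ell_j(d_j)=0$ and $\ell_j(e_j)=1$. Choose a smooth, compactly supported $\chi_j\ge0$ that equals $1$ on $[u_0+d_j/2,u_j]$ and vanishes near $0$, near $u_0$, and near all the other segments of $S^+\cup S^-$. Both choices are possible by (a) and (b).

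The function $b_j(u)=\chi_j(u)\ell_j(u-u_0)$ vanishes on $S^+\cup S^-$. On $[u_0,u_j]$ it satisfies $b_j'(u)e_j=\chi_j(u)$. Its derivative vanishes at $u_0$ and on the other segments. Let

$$\Gamma=\sum\|e_j\|\sup\|b_j'\|,$$

where the sum runs over both signs and $1\le j<k$. Choose $\delta\in(0,1/4]$ with $q_1+16\delta\Gamma\le q$.

Apply the smoothing claim to the sets $\{0\}$, $\{u_0\}$ and $[u_0+\delta d_j,u_j]$, for both signs, with the affine maps $0$, $H_0$ and $H_j$ respectively. The resulting $N_1$ does not depend on the rule.

Put $W_0=\delta^2/2$. The definition of $W$ gives $\mu([0,t))\le t+\sqrt{2W}$. So $W\le W_0$ implies $\mu([0,\delta))\le2\delta$ and $\mu([1/2,1])\ge1/4$. Consequently the quantities

$$v_j=T_je_j-\sum_iw_iN_1'(u_0+\theta_id_j)e_j,\qquad c_j=\sum_iw_i\chi_j(u_0+\theta_id_j)$$

satisfy $\|v_j\|\le4\delta\|e_j\|$ and $c_j\ge1/4$. The map

$$N=N_1+\sum b_j\,v_j/c_j$$

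satisfies (3.1), and $\|N'\|\le q_1+16\delta\Gamma\le q$. The vectors $v_j/c_j$ are bounded independently of $\mu$, and hence so is the Lipschitz constant of $N'$.

*Proof of* (B). Apply the smoothing claim to $\{0\}$ and the two whole segments $[u_0,u_1]$, with the affine maps $0$ and $H_1$. For each sign choose a Euclidean norm $|\cdot|$ in which $d_1$ is orthogonal to $e_1$, and add to $N_1$ the term

$$\zeta(|u-u_0|)\,(T_0-T_1)(u-u_0).$$

Take $r$ so small that the two added terms are supported in disjoint balls on which $N_1=H_1$, and which avoid $0$, $u_1$ and the opposite segment.

In such a ball the new map $N$ has derivative $(1-\zeta)T_1+\zeta T_0+E$, where

$$Ev=\zeta'(|u-u_0|)\,\frac{\langle u-u_0,v\rangle}{|u-u_0|}\,(T_0-T_1)(u-u_0).$$

We have $\|E\|=O(\varepsilon)$, so $\|N'\|\le q$ for small $\varepsilon$. Also $N'(u_0)=T_0$. On $[u_0,u_1]$, orthogonality gives $Ee_1=0$. Hence $N'(u)e_1=T_1e_1$ at every point of that segment, and (3.1) holds for every rule. ∎

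It remains to exhibit models of slopes $q_H$ and $q_B$.

**EXAMPLE 3.4.** Identify the Euclidean plane with $\mathbb C$, regarded as a real space. Let $k=2$ and $c=(-1+2i)/5$, and define

$$N_0(u)=cu,\qquad (u_0^\pm,u_1^\pm,u_2^\pm)=\pm(1,i,-1),\qquad T_0v=-cv,\qquad T_1v=\frac{2+i}5\,\bar v .$$

The three maps have norm $q_H$, and (a) and (b) are clear. For the sign $+$ we compute

$$H_0(i)=c(2-i)=i,\qquad T_1(i-1)=\frac{-1-3i}5=c(i-1),\qquad H_1(-1)=c-\frac{2(2+i)}5=-1 .$$

This is (c), and the sign $-$ follows by symmetry. Finally, $e_1^+=-1-i$ and

$$T_0e_1^+=\frac{-3+i}5=T_1e_1^+ .$$

Lemma 3.3(B) now proves Theorem 3.1(iii) for the Euclidean plane.

**EXAMPLE 3.5.** Let $k\ge2$, and let $X=\ell_\infty^{k^2}$ be the space of real functions on $\{1,\dots,k\}^2$. Put

$$q_0=q_B,\qquad h=2q_0-\tfrac12,\qquad\sigma=1-2q_0 .$$

From $4q_0^2+q_0=1$ we obtain

$$q_0(2h+2)=1,\qquad 2q_0h=\sigma<q_0,\qquad q_0(1-h)=h. \tag{3.2}$$

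The formula $(Pv)(m,n)=-v(n,m)$ defines an isometric involution of $X$. Let $\xi_j(m,n)=1$ if $m=j$, and $\xi_j(m,n)=-1$ otherwise. With $\mathbf 1$ denoting the constant function, set

$$u_j^+=h\mathbf 1+\xi_j\quad(1\le j\le k),\qquad u_0^+=Pu_k^+,\qquad T_j^+v=q_0\,v(j+1,k)\,\xi_{j+1}\quad(0\le j<k).$$

Put $u_j^-=Pu_j^+$ and $T_j^-=PT_j^+P$. Each $T_j$ has norm $q_0$, and $u_k^\pm=u_0^\mp$.

Since $u_0^+(m,k)=-h-1$ for all $m$, we have

$$d_j^+(j,k)=2h+2,\qquad d_j^+(m,k)=2h\quad(m\ne j). \tag{3.3}$$

These values form a positive definite matrix, so (a) holds. By (3.2) and (3.3),

$$T_j^+d_{j+1}^+=\xi_{j+1}\quad(0\le j<k),\qquad T_j^+d_j^+=\sigma\xi_{j+1}\quad(1\le j<k).$$

Define $N_0(0)=0$. For $0\le s\le1$ and $1\le j<k$, define

$$N_0(u_0^++sd_j^+)=h\mathbf 1+s\sigma\xi_{j+1},$$

and put $N_0(Pw)=PN_0(w)$ for $w\in S^+$. Then (c) holds.

We now verify (b) and the Lipschitz bound on $S^+\cup S^-\cup\{0\}$. On a single segment the bound follows from $\|T_j\|=q_0$. By symmetry, two cases remain.

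*Two segments of $S^+$.* Let $w=u_0^++sd_i^+$ and $w'=u_0^++td_j^+$ with $i\ne j$. By (3.3), the values of $w-w'$ at $(i,k)$ and $(j,k)$ differ by $2(s+t)$. Hence $\|w-w'\|\ge s+t$, and

$$\|N_0(w)-N_0(w')\|\le\sigma(s+t)\le q_0\|w-w'\|.$$

*Different sets.* Let $w=u_0^++sd_i^+$ and $w'=u_0^-+td_j^-$ with $1\le i,j<k$. Then

$$w(i,j)=1-h+2hs>0,\qquad w'(i,j)=-(1-h+2ht)<0,$$

which proves (b). By (3.2),

$$\|N_0(w)\|\le h+\sigma s=q_0\,w(i,j),\qquad \|N_0(w')\|\le h+\sigma t=-q_0\,w'(i,j).$$

Each of these inequalities gives the Lipschitz bound between the point concerned and $0$. Their sum gives $\|N_0(w)-N_0(w')\|\le q_0\|w-w'\|$.

McShane's theorem [5] states that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applied to each coordinate, it extends $N_0$ to a $q_0$-Lipschitz map on $X$. We thus have a model of slope $q_B$. Lemma 3.3(A) proves Theorem 3.1(ii), with $C=\Lambda\|u_0^+\|$.

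If $k=2$, then $\xi_1=-\xi_2$, while $e_1^+(1,2)=-2$ and $e_1^+(2,2)=2$. Therefore

$$T_0^+e_1^+=2q_0\xi_2=T_1^+e_1^+ .$$

Lemma 3.3(B) proves Theorem 3.1(iii) for $\ell_\infty^4$. This completes the proof of Theorem 3.1. ∎

**COROLLARY 3.6.** *Let $\mu_p$ be $p$-node rules with $W(\mu_p)=O(1/p)$, for example the Gauss or composite midpoint rules. As $p\to\infty$, the radii $R_k(\mu_p,q)$ for each $k\ge2$ behave as in Table 1 with $q_*=q_B$. The radii $R_2^H(\mu_p,q)$ behave in the same way with $q_*=q_H$. The implied constants may depend on $q$, $k$ and the sequence of rules.*

**Table 1.** Worst-case radius of convergence, in units of $1/L$

| Range of $q$ | Newton's method | Method (1.2) with rule $\mu_p$ |
|---|---|---|
| $0<q\le1/3$ | $\infty$ | $\infty$ |
| $1/3<q<q_*$ | finite | $\Theta(p)$ |
| $q=q_*$ | finite | between $c\sqrt p$ and $Cp$ |
| $q_*<q<1$ | finite | $\Theta(1)$ |

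*Proof.* The lower bounds are those of Theorem 2.1, and the upper bounds are those of Theorem 3.1. In the last row, Theorem 3.1(i) covers the finitely many $p$ with $W(\mu_p)>W_0$. It also applies to Newton's method, with $k=p=1$. ∎

**REMARK 3.7.** 1. For $k\ge2$, $1/3<q<q_*$ and large $LR$, a fixed rule needs $\Omega(LR)$ nodes to guarantee convergence on the ball of radius $R$, and $O(LR)$ nodes suffice. In Hilbert spaces, Theorem 2.2 gives almost sure convergence with a number of random nodes that depends only on $q$.

2. Three points are not settled here: the exact order at $q=q_*$, the Hilbert space threshold for $k\ge3$, and whether the restriction $W\le W_0$ in Theorem 3.1(ii) can be dropped for $k\ge3$.
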